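# Persistence Diagram Estimation: How Much Blur Can the Parametric Rate Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence diagram of a piecewise-constant signal whose discontinuities have positive $\mu$-reach can be estimated at the parametric rate in Gaussian white noise. We ask whether this remains true when the signal is first blurred by a known kernel. In dimension $d\ge2$, for a kernel with nonincreasing radial transfer function $\kappa$, the rate is parametric if and only if $\int_1^\infty t^{-2}\log(1/\kappa(t))\,dt<\infty$. This includes blurs under which the signal itself can only be estimated at logarithmic rates. When the integral diverges, the minimax risk is infinite at every noise level $\theta$. For bounded signals we then determine the risk up to constants in the exponent. It is a power of $\theta$ with exponent below one for the Poisson kernel, and $\theta^{\Theta(1/\log\log(1/\theta))}$ for Gaussian and band-limited kernels.

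## Introduction

A persistence diagram records the levels at which components, cycles and cavities appear and disappear in the sublevel sets of a function. For Hölder signals, minimax estimators of the diagram are obtained by estimating the signal in sup-norm (Bubenik et al., 2010). Discontinuous signals require other arguments. Bobrowski et al. (2017) use image persistence to treat very general functions at a fixed precision. Henneuse (2024a) shows that jumps along a set of positive reach leave the Hölder rates unchanged. Henneuse (2024b), our starting point, proves that the rate is parametric for piecewise-constant signals under a $\mu$-reach condition.

These works assume direct observations, whereas images are usually blurred by the instrument. The estimator of Henneuse (2024b) has a feature that makes blur worth studying: it uses finitely many local averages, at a scale that does not shrink with the noise. Blur mostly destroys fine scales, so one might expect it never to affect the rate. On the other hand, blur mixes the values on the two sides of an unknown edge, so a displacement of the edge might imitate a change in these values. We determine which effect prevails.

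Several related problems have been studied. Balakrishnan et al. (2012) recover the homology of a manifold from samples with additive Gaussian errors by deconvolution. Their target is discrete, so the precision of birth and death levels does not arise. Heiss et al. (2021) bound the effect of pixel size on diagrams. Goldenshluger and Zeevi (2006) estimate convex boundaries from blurred and noisy images. Ongie and Jacob (2016) recover a piecewise-constant image exactly from finitely many Fourier coefficients when its edges are the zeros of a trigonometric polynomial. We know of no minimax result for diagrams of blurred discontinuous signals.

Let $Q=[-1/2,1/2]^d$, $\mu\in(0,1]$ and $R>0$. Following Henneuse (2024b), $S_d(\mu,R)$ is the class of functions $f:Q\to\mathbb R$ with the following properties.

- **A1.** There are relatively open sets $M_1,\dots,M_l\subset Q$, whose closures cover $Q$, such that $f$ equals a constant $\lambda_i$ on $M_i$.
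- **A2.** For all $x\in Q$, $f(x)=\min\{\lambda_i: x\in\overline{M_i}\}$.
- **A3.** For all $I\subset\{1,\dots,l\}$, $\operatorname{reach}_\mu\big(\bigcup_{i\in I}\partial M_i\big)\ge R$.

We take boundaries and the $\mu$-reach in $\mathbb R^d$, which excludes arbitrarily thin regions along a face of $Q$. Because of the corners of $Q$, the relevant range is then $\mu\le1/\sqrt d$.

Extending $f$ by zero, we observe on $\mathbb R^d$
$$dX=(K*f)(x)\,dx+\theta\,dW,$$
where $dW$ is a white noise and the known kernel $K$ satisfies:

- **A4.** The Fourier transform $\widehat K$ is integrable, and $\widehat K(\xi)=\kappa(|\xi|)$ with $\kappa:[0,\infty)\to[0,1]$ nonincreasing and $\kappa(0^+)=1$.

Our upper bounds remain valid for any kernel with $|\widehat K(\xi)|\ge c\kappa(|\xi|)$, and our lower bounds for any kernel with $|\widehat K(\xi)|\le C\kappa(|\xi|)$. We study
$$r_\infty(\theta)=\inf_{\widehat D}\sup_{f\in S_d(\mu,R)}\mathbb E\,d_b\big(\widehat D,\operatorname{dgm}(f)\big),$$
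and the minimax risk $r(\theta)$ over those $f\in S_d(\mu,R)$ with $|f|\le1$. Positive constants $c,C$ depend only on $d,\mu,R,K$ and may change from line to line.

### Contribution

In both theorems, $d\ge2$, $\mu\le1/\sqrt d$ and $R\le R_0$, where $R_0>0$ depends only on $d$. These restrictions are needed only for the lower bounds.

**Theorem 1.** *Let $J=\int_1^\infty t^{-2}\log(1/\kappa(t))\,dt$.*

1. *If $J<\infty$, there is an estimator such that, for all $f\in S_d(\mu,R)$ and $y>0$,*
$$\mathbb P\big(d_b(\widehat D,\operatorname{dgm}(f))\ge y\theta\big)\le Ce^{-cy^2}.$$
*Moreover $c\theta\le r(\theta)\le r_\infty(\theta)\le C\theta$ for $\theta\le1$.*
2. *If $J=\infty$, then $r_\infty(\theta)=\infty$ for every $\theta>0$, and $r(\theta)/\theta\to\infty$ as $\theta\to0$.*

The condition $J<\infty$ is the classical condition of non-quasianalyticity. To describe the risk when it fails, set for $m>0$
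$$t(m)=\sup\{t:\kappa(t)\ge e^{-m}\},\qquad \ell(m)=1/t(m).$$
Thus $\ell(m)$ is the resolution length of the instrument at noise level $e^{-m}$. Put $L=\log(1/\theta)$ and
$$T_\alpha(L)=\min\Big\{T\in[1,L]:\int_T^L\ell\le\alpha\Big\},\qquad N(L)=\frac{L}{\log(2+L\ell(L))}.$$

**Theorem 2.** *There are constants $\alpha,\alpha'>0$ such that, for all small enough $\theta$,*
$$c\,\theta\,e^{cT_{\alpha'}(L)}\le r(\theta)\le C\,\theta\,e^{T_\alpha(L)},\tag{a}$$
$$e^{-CN(L)}\le r(\theta)\le e^{-cN(L/2)}.\tag{b}$$

Bound (a) is informative when $\kappa$ decays at most exponentially, and (b) when it decays faster. In the table, $0<b_1\le b_2<1$ denote constants.

| $\kappa(t)$ for large $t$ | $\ell(m)\asymp$ | $r(\theta)$ |
|---|---|---|
| $\exp(-t^p)$, $p<1$ | $m^{-1/p}$ | $\asymp\theta$ |
| $\exp(-t/\log^pt)$, $p>1$ | $1/(m\log^pm)$ | $\asymp\theta$ |
| $\exp(-t/\log t)$ | $1/(m\log m)$ | between $\theta\exp(L^{b_1})$ and $\theta\exp(L^{b_2})$ |
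| $\exp(-t)$ (Poisson) | $1/m$ | between $\theta^{b_2}$ and $\theta^{b_1}$ |
| $\exp(-t^p)$, $p>1$ (Gaussian for $p=2$) | $m^{-1/p}$ | $\exp(-\Theta(L/\log L))$ |
| $0$ (band-limited) | $1$ | $\exp(-\Theta(L/\log L))$ |

In every row, the $L^1$ risk for the signal itself is at least a negative power of $\log(1/\theta)$ (Proposition 4), so the diagram is far easier to estimate. The threshold is also specific to $d\ge2$: in dimension one, the rate is parametric for every kernel (Proposition 5).

Most of the work is in the lower bounds. We construct a $C^2$ edge such that a blurred function which is small on the edge must be small on the whole cube. By duality, a change of contrast can then be hidden by moving this edge.

Section 1 gives the background, Section 2 describes the estimator, and Section 3 proves the theorems. The appendices contain the proofs of the technical lemmas, and Propositions 4 and 5.

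## 1 Background

### 1.1 Persistent homology

Homology is singular, with coefficients in a field. Let $\mathcal F_\lambda=\{x\in Q:f(x)\le\lambda\}$. We write $\operatorname{dgm}(f)$ for the collection of diagrams of the modules $(H_s(\mathcal F_\lambda))_{\lambda\in\mathbb R}$, and $d_b$ for the bottleneck distance, maximized over the degree $s$. The diagram in degree zero has exactly one infinite bar, born at $\min f$. Hence
$$d_b(\operatorname{dgm}(f_0),\operatorname{dgm}(f_1))\ge|\min f_0-\min f_1|.\tag{1}$$

A module is *$q$-tame* if its structure maps between distinct indices have finite rank. Two modules $\mathbb V,\mathbb W$ are *$\varepsilon$-interleaved* if there are maps $\mathbb V_\lambda\to\mathbb W_{\lambda+\varepsilon}$ and $\mathbb W_\lambda\to\mathbb V_{\lambda+\varepsilon}$ that commute with the structure maps and whose two composites are structure maps.

**Theorem (algebraic stability; Chazal et al., 2009a).** *The diagrams of two $\varepsilon$-interleaved $q$-tame modules are at bottleneck distance at most $\varepsilon$.*

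### 1.2 Generalized gradient

For a compact $A\subset\mathbb R^d$, let $d_A$ be the distance to $A$ and $A^r=\{d_A<r\}$. For $x\notin A$, let $\Theta_A(x)$ be the center of the smallest ball containing the points of $A$ nearest to $x$, and set $\nabla_A(x)=(x-\Theta_A(x))/d_A(x)$. When this vector is nonzero, the one-sided derivative of $d_A$ in its direction equals $|\nabla_A(x)|$ (Lieutier, 2004). The *$\mu$-reach* (Chazal et al., 2009b) is
$$\operatorname{reach}_\mu(A)=\inf\{d_A(x):x\notin A,\ |\nabla_A(x)|<\mu\}.$$
By Theorem 12 of Kim et al. (2020), $A^r$ deformation retracts onto $A$ for $0<r\le\operatorname{reach}_\mu(A)$.

The next lemma collects the two geometric facts behind Henneuse (2024b), in the form we need.

**Lemma 1.** *Let $f\in S_d(\mu,R)$, $\lambda\in\mathbb R$ and $0<r<R$.*

1. *The inclusion $\mathcal F_\lambda\subset\mathcal F_\lambda^r$ induces isomorphisms in homology.*
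2. *For every $x\in\mathcal F_\lambda$ there is a ball $B(y,r)\subset\mathcal F_\lambda$ with $|x-y|\le2r/\mu$.*

### 1.3 Resolution lengths and two-point bounds

The function $\ell$ is positive and nonincreasing, so
$$\int_{\eta T}^{\eta M}\ell\ \ge\ \eta\int_T^M\ell\qquad(0<\eta\le1,\ 0<T\le M).\tag{2}$$
Writing $\ell(m)=\int_{t(m)}^\infty t^{-2}dt$ and applying Fubini's theorem gives $\int_1^\infty\ell=\int_0^\infty t^{-2}(\log(1/\kappa(t))-1)_+\,dt$. Therefore
$$J<\infty\iff\int_1^\infty\ell<\infty.\tag{3}$$

The Kullback–Leibler divergence between the laws of $X$ under $f_0$ and $f_1$ is $\|K*(f_0-f_1)\|_2^2/(2\theta^2)$. Le Cam's method (Tsybakov, 2009, Chapter 2) and (1) show that, for $f_0,f_1\in S_d(\mu,R)$ bounded by one,
$$\|K*(f_0-f_1)\|_2\le C\theta\quad\Longrightarrow\quad r(\theta)\ge c\,|\min f_0-\min f_1|.\tag{4}$$

## 2 Procedure description

Set $h=\mu R/64$ and $\delta=R/8$. Let $G$ be the set of points $z\in(h/\sqrt d)\mathbb Z^d$ with $B(z,h)\subset Q$. None of these depends on $\theta$.

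**Step 1: deblurred local averages.** Choose a probability density $\nu$ supported in $B(0,h)$, and $u\in L^2(\mathbb R^d)$ such that $K*u$ is close to $\nu$ on $2Q=[-1,1]^d$. Explicit choices are given in Section 3.1. For $z\in G$, we estimate
$$a_f(z)=\int f(x)\nu(x-z)\,dx\qquad\text{by}\qquad\hat a(z)=\int u(x-z)\,dX(x).$$
Since $K$ is even,
$$\hat a(z)=\int_Qf(x)(K*u)(x-z)\,dx+\theta\int u(x-z)\,dW(x).\tag{5}$$

**Step 2: image persistence.** For $a\in\mathbb R^G$, let $P_\lambda=\{z\in G:a(z)\le\lambda\}$. Let $\mathcal D(a)$ be the collection of diagrams of the modules
$$\mathbb V_\lambda=\operatorname{Im}\big(H_s(P_\lambda^\delta)\to H_s(P_\lambda^{3\delta})\big).$$
Our estimator is $\widehat D=\mathcal D(\hat a)$. This step follows Chazal et al. (2011) and Henneuse (2024b).

**Computation.** Step 1 is a linear filter sampled on $G$. The sets in Step 2 are finite unions of balls. They can be replaced by Čech complexes, to which the algorithm of Cohen-Steiner et al. (2009) applies. In particular, each $\mathbb V_\lambda$ has finite dimension.

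## 3 Convergence results

### 3.1 Main proof

The upper bounds rest on a deterministic inequality.

**Proposition 1.** *For all $f\in S_d(\mu,R)$ and $a\in\mathbb R^G$,*
$$d_b(\mathcal D(a),\operatorname{dgm}(f))\le\max_{z\in G}|a(z)-a_f(z)|.$$

Together with (5), it gives
$$\mathbb E\,d_b(\widehat D,\operatorname{dgm}(f))\le\|f\|_\infty\|K*u-\nu\|_{L^1(2Q)}+C\theta\|u\|_2.\tag{6}$$

For the lower bounds, write $x=(x',x_d)$. Fix a compact domain $D_0$ with smooth boundary in the interior of $Q$, such that
$$D_0\cap[-\tfrac14,\tfrac14]^d=[-\tfrac14,\tfrac14]^{d-1}\times[-\tfrac14,0].$$
Let $\mathcal C$ be the space of $C^2$ functions on $\mathbb R^{d-1}$ vanishing outside $[-\frac15,\frac15]^{d-1}$, with the $C^2$ norm $\|\cdot\|$. For small $\varphi\in\mathcal C$, let $D_\varphi$ be obtained from $D_0$ by replacing this flat face with the graph $x_d=\varphi(x')$.

**Lemma 2.** *There are $c_0,R_0>0$, depending only on $d$, such that $-b\mathbf 1_{D_\varphi}\in S_d(1/\sqrt d,R_0)$ whenever $b>0$ and $\|\varphi\|\le c_0$.*

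We now construct the edge. Let $q=4^{-6}$. Take a smooth $1$-periodic function $w$ equal to $0$ on $[0,\frac1{12}]$ and to $1$ on $[\frac14,\frac13]$, and a smooth $\chi\in\mathcal C$ equal to $1$ on $[-\frac18,\frac18]^{d-1}$. Define
$$g(x')=\chi(x')\sum_{j\ge j_0}q^jw(16^jx_1),\qquad E=\Big\{\sum_{j\ge j_0}\epsilon_jq^j:\epsilon_j\in\{0,1\}\Big\}.$$
The $j$-th term of $g$ has norm $O(16^{-j})$, so we can fix $j_0\ge1$ with $\|g\|\le c_0/2$. Note that $0\in E\subset[0,\frac12]$ and $qE\subset E$.

For $y=\sum\epsilon_jq^j\in E$, put $\omega(y)=\sum\epsilon_j4^{-2j-1}$. A point $x_1\in\omega(y)+E$ lies in $[0,\frac18]$, has base-4 digits in $\{0,1\}$, and has digit $\epsilon_j$ in position $2j+1$. The fractional part of $16^jx_1$ therefore lies in $\epsilon_j/4+[0,\frac1{12}]$, and $w(16^jx_1)=\epsilon_j$. It follows that the graph of $g$ contains
$$\Sigma=\{x:\ x_2,\dots,x_d\in E,\ x_1\in\omega(x_d)+E\}.$$
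Although $\Sigma$ lies in a hypersurface, we can interpolate from it in each of the $d$ variables in turn. Smooth curves with a similar property appear in pluripotential theory (Diederich and Fornæss, 1982; see also Coman et al., 2005).

The first-order effect of moving the edge by $\varphi$, tested against a function $\psi$, is
$$\Lambda(\varphi,\psi)=\int\varphi(x')\,\psi(x',g(x'))\,dx'.$$
Set $[\psi]=\sup\{\Lambda(\varphi,\psi):\varphi\in\mathcal C,\ \|\varphi\|\le1\}$.

**Lemma 3.** *Suppose that $|\psi|\le1$ and $|\nabla\psi|\le1$ on $Q$. Then $(\sup_\Sigma|\psi|)^{d+2}\le C[\psi]$ and, for $\|\varphi\|\le c_0/2$,*
$$\Big|\int_{D_{g+\varphi}}\psi-\int_{D_g}\psi-\Lambda(\varphi,\psi)\Big|\le\|\varphi\|^2.$$

The next two propositions lead to the lower bounds in (a) and (b) respectively.

**Proposition 2.** *There are $c_1,c_2\in(0,1]$ and $A_0,T_0>1$ with the following property. If $\|u\|_2\le c_1$, then $\psi=K*u$ satisfies $|\psi|\le1$ and $|\nabla\psi|\le1$. If also $T_0\le T\le M$ and $\int_T^M\ell\ge A_0$, then*
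$$\sup_\Sigma|\psi|\le e^{-M}\quad\Longrightarrow\quad\sup_Q|\psi|\le e^{-c_2T}.$$

**Proposition 3.** *There is $C_0>0$ such that, for every $n\ge1$, some $\varphi\in\mathcal C$ with $\|\varphi\|\le c_0/2$ satisfies*
$$\int_{D_{g+\varphi}}p=(1+e^{-C_0n})\int_{D_g}p$$
*for all polynomials $p$ of degree less than $n$.*

**Proof of Theorem 2.**

*Upper bound in (a).* We use the iterated convolutions of Ingham (1934). Let $\alpha=h/(2ed)$, and let $1\le T\le M\le\infty$, with $T$ finite, satisfy $\int_T^M\ell\le\alpha$. Take independent random vectors as follows: $U_0$ has the uniform density $\nu_0$ on $B(0,h/2)$, and for each integer $m$ with $T+1\le m\le M$, $U_m$ is uniform on $[-e\sqrt d\,\ell(m),e\sqrt d\,\ell(m)]^d$. Let $\nu$ be the density of their sum. It is supported in $B(0,h)$, because $ed\sum_m\ell(m)\le ed\alpha=h/2$.

If $\kappa(|\xi|)<e^{-m}$, then $|\xi|\ge t(m)$, so some coordinate of $\xi$ has modulus at least $t(m)/\sqrt d$. The characteristic function of $U_m$ then has modulus at most $1/e$ at $\xi$. This happens for at least $\min\{\log(1/\kappa(|\xi|)),M\}-T-2$ of the indices $m$. Hence
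$$|\widehat\nu(\xi)|\le e^{T+2}\max\{\kappa(|\xi|),e^{-M}\}\,|\widehat\nu_0(\xi)|.$$
Define $\widehat u=\widehat\nu/\widehat K$ where $\widehat K>e^{-M}$, and $\widehat u=0$ elsewhere. By Plancherel's theorem,
$$\|u\|_2\le Ce^T,\qquad\|K*u-\nu\|_2\le Ce^{T-M}.\tag{7}$$
With $M=L$ and $T=T_\alpha(L)$, the bound follows from (6).

*Upper bound in (b).* Let $L'=L/2$, $n=\lfloor N(L')/(6d)\rfloor$ and $\tau=\min\{1,t(L')/(4\sqrt d\,n)\}$. Since $\ell$ is nonincreasing, $n\to\infty$ as $\theta\to0$. Set
$$\psi(x)=\prod_{j=1}^d\frac{\sin\tau x_j}{\tau x_j}\Big(1-\frac{\sin^2\tau x_j}{\tau^2}\Big)^n.$$
On $2Q$ we have
$$(\sin1)^d\prod_j(1-x_j^2)^n\le\psi(x)\le e^{-4n|x|^2/\pi^2}.$$
In particular $Z=\int_{B(0,h)}\psi\ge cn^{-d/2}$. Take $\nu=Z^{-1}\psi\mathbf 1_{B(0,h)}$.

The transform $\widehat\psi$ is supported in $[-3n\tau,3n\tau]^d$, where $\widehat K\ge e^{-L'}=\theta^{1/2}$. Since $4\sqrt d\,n\le L'$, we have $1/\tau\le2+L'\ell(L')$. Bounding each parenthesis in $\psi$ by $\tau^{-2}$ in modulus gives
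$$\|\psi\|_2\le C\tau^{-3nd}\le Ce^{L'/2}=C\theta^{-1/4}.$$
Thus $\psi/Z=K*u$ with $\|u\|_2\le Cn^{d/2}\theta^{-3/4}$. By (6),
$$r(\theta)\le Cn^{d/2}\big(e^{-4nh^2/\pi^2}+\theta^{1/4}\big)\le e^{-cN(L/2)}.$$

*Lower bound in (a).* Applying (4) to $-\mathbf 1_{D_0}$ and $-(1-\theta/2)\mathbf 1_{D_0}$ gives
$$r(\theta)\ge c\theta\qquad(\theta\le1).\tag{8}$$
Let $\eta=1/(8(d+2))$, $\alpha'=A_0/\eta$, $T=\eta T_{\alpha'}(L)$ and $M=\eta L$. If $T<T_0$, then (8) suffices. Otherwise $T_{\alpha'}(L)>1$, so the integral in its definition equals $\alpha'$, and (2) gives $\int_T^M\ell\ge A_0$.

Let $\|u\|_2=c_1$ and $\psi=K*u$. If $\sup_\Sigma|\psi|\le e^{-M}$, Proposition 2 gives $|\int_{D_g}\psi|\le e^{-c_2T}$. If not, Lemma 3 gives $[\psi]\ge ce^{-(d+2)M}=c\theta^{1/8}$, while $|\int_{D_g}\psi|\le1$. By homogeneity, for all $u\in L^2$,
$$\langle K*\mathbf 1_{D_g},u\rangle\le Ce^{-c_2T}\|u\|_2+C\theta^{-1/8}[K*u].$$
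Let $\Xi\varphi\in L^2$ represent the bounded linear form $u\mapsto\Lambda(\varphi,K*u)$. The right-hand side above is the support function of the convex set
$$\{v+\Xi\varphi:\ \|v\|_2\le Ce^{-c_2T},\ \|\varphi\|\le C\theta^{-1/8}\}.$$
By the Hahn–Banach theorem, $K*\mathbf 1_{D_g}$ lies in the closure of this set. So there is $\varphi\in\mathcal C$ with
$$\|\varphi\|\le C\theta^{-1/8},\qquad\|K*\mathbf 1_{D_g}-\Xi\varphi\|_2\le2Ce^{-c_2T}.$$

Put $\varepsilon=\theta e^{c_2T}$. Since $T\le L/8$, we have $\varepsilon\le\theta^{7/8}$ and $\|\varepsilon\varphi\|\le C\theta^{3/4}\le c_0/2$. Lemma 3, applied to all $K*u$ with $\|u\|_2=c_1$, yields
$$\|K*(\mathbf 1_{D_{g+\varepsilon\varphi}}-\mathbf 1_{D_g})-\varepsilon\Xi\varphi\|_2\le\|\varepsilon\varphi\|^2/c_1\le C\theta^{3/2}.$$
Hence $f_0=-\mathbf 1_{D_g}$ and $f_1=-(1+\varepsilon)^{-1}\mathbf 1_{D_{g+\varepsilon\varphi}}$ satisfy $\|K*(f_0-f_1)\|_2\le C\theta$. They belong to the class by Lemma 2, and their minima differ by at least $\varepsilon/2$. By (4), $r(\theta)\ge c\theta\exp(c_2\eta T_{\alpha'}(L))$.

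*Lower bound in (b).* Suppose that $\Delta$ is supported in $Q$, is bounded by one, and has vanishing moments of degree less than $n$. Taylor's formula for $e^{-i\xi\cdot x}$ gives $|\widehat\Delta(\xi)|\le(\sqrt d|\xi|/2)^n/n!\le(2\sqrt d|\xi|/n)^n$. Splitting the frequencies at $t(L)$, we obtain
$$\|K*\Delta\|_2\le\|K\|_2\Big(\frac{2\sqrt d}{n\ell(L)}\Big)^n+\theta.\tag{9}$$

Let $y=L\ell(L)$. If $y<1$, then $N(L)\ge L/\log3$ and (8) suffices. If $y\ge1$, take $n=\lceil C'N(L)\rceil$, with $C'\ge2$ depending only on $d$ and so large that
$$\frac{n\ell(L)}{2\sqrt d}\ge\frac{C'y}{2\sqrt d\log(2+y)}\ge\sqrt{2+y}.$$
The right-hand side of (9) is then at most $\|K\|_2e^{-C'L/2}+\theta\le C\theta$. Let $\varphi$ be given by Proposition 3, and set
$$f_0=-\mathbf 1_{D_g},\qquad f_1=-(1+e^{-C_0n})^{-1}\mathbf 1_{D_{g+\varphi}}.$$
Then (9) applies to $\Delta=f_0-f_1$, and (4) gives $r(\theta)\ge ce^{-C_0n}\ge e^{-CN(L)}$. ∎

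**Proof of Theorem 1.** Suppose that $J<\infty$. By (3), there is a constant $T\ge1$ with $\int_T^\infty\ell\le\alpha$. Taking $M=\infty$ in (7) gives $K*u=\nu$ with $\|u\|_2\le C$. By (5), each $\hat a(z)-a_f(z)$ is then a centered Gaussian variable of variance at most $C\theta^2$. Proposition 1 and a union bound over $G$ give the deviation inequality, and hence $r_\infty(\theta)\le C\theta$. The lower bound is (8).

Suppose that $J=\infty$. By (3), $T_{\alpha'}(L)\to\infty$, so (a) gives $r(\theta)/\theta\to\infty$. The class $S_d(\mu,R)$ is invariant under multiplication by $b>0$, and diagrams scale by the same factor. Hence $r_\infty(\theta)\ge b\,r(\theta/b)$, which tends to infinity with $b$. ∎

### 3.2 Proof of Proposition 1

Let $\varepsilon=\max_G|a-a_f|$. If $z\in P_\lambda$, a weighted average of $f$ over $B(z,h)$ is at most $\lambda+\varepsilon$. This ball therefore meets $\mathcal F_{\lambda+\varepsilon}$, and $P_\lambda\subset\mathcal F_{\lambda+\varepsilon}^\delta$.

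If $x\in\mathcal F_\lambda$, Lemma 1 gives a ball $B(y,2h)\subset\mathcal F_\lambda$ with $|x-y|\le R/16$. A lattice point $z$ nearest to $y$ satisfies $B(z,h)\subset\mathcal F_\lambda$ and $|x-z|<\delta$. Thus $z\in P_{\lambda+\varepsilon}$, and $\mathcal F_\lambda\subset P_{\lambda+\varepsilon}^\delta$.

These two inclusions imply
$$P_\lambda^\delta\subset\mathcal F_{\lambda+\varepsilon}^{2\delta}\subset P_{\lambda+2\varepsilon}^{3\delta},\qquad P_\lambda^{3\delta}\subset\mathcal F_{\lambda+\varepsilon}^{4\delta}.$$
Let $i_\lambda:H_s(\mathcal F_\lambda)\to\mathbb V_{\lambda+\varepsilon}$ be induced by inclusion. Let $j_\lambda$ be the composite
$$\mathbb V_\lambda\subset H_s(P_\lambda^{3\delta})\to H_s(\mathcal F_{\lambda+\varepsilon}^{4\delta})\cong H_s(\mathcal F_{\lambda+\varepsilon}),$$
where the isomorphism comes from Lemma 1. All the maps involved are induced by inclusions or are inverses of such maps. So both families commute with the structure maps, and $j_{\lambda+\varepsilon}i_\lambda$ is a structure map.

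For the other composite, let $v\in\mathbb V_\lambda$ be the image of $v_0\in H_s(P_\lambda^\delta)$. By Lemma 1, some $v_1\in H_s(\mathcal F_{\lambda+\varepsilon})$ has the same image as $v_0$ in $H_s(\mathcal F_{\lambda+\varepsilon}^{2\delta})$. Mapping this equality into $H_s(\mathcal F_{\lambda+\varepsilon}^{4\delta})$ shows that $v_1=j_\lambda v$. Mapping it into $H_s(P_{\lambda+2\varepsilon}^{3\delta})$ shows that $i_{\lambda+\varepsilon}v_1$ is the image of $v$ under the structure map.

The modules are thus $\varepsilon$-interleaved. For $a=a_f$ they are isomorphic, so $H_s(\mathcal F_\lambda)$ has finite dimension. Algebraic stability concludes the proof. ∎

### 3.3 Proof of Proposition 2

We extend the region where $\psi$ is small in successive steps, as in the theory of quasianalytic functions (Bang, 1953; Nazarov et al., 2004). Our starting set has measure zero, and the next lemma is what makes it usable.

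**Lemma 4.** *There is $\beta\ge1$ such that, for every $n\ge1$, $E$ contains $n$ points whose Lagrange basis polynomials satisfy $\sum_i|l_i|\le e^{\beta n}$ on $[-1,1]$.*

Since $\kappa$ is monotone and $\widehat K$ is integrable, $\kappa(t)\le C(1+t)^{-d}$. As $d\ge2$, it follows that $(1+|\xi|)\widehat K\in L^2$. By the Cauchy–Schwarz inequality, we may choose $c_1$ so that $(2\pi)^{-d}\int(1+|\xi|)|\widehat\psi|\le1$. This gives the bounds on $\psi$ and $\nabla\psi$.

Let $\psi_m$ be the part of $\psi$ with frequencies $|\xi|\le t(m)$. We have $\int_{|\xi|>t(m)}\widehat K^2\le e^{-m}\|\widehat K\|_1$. After decreasing $c_1$, therefore, for all $m,n,j$,
$$|\psi-\psi_m|\le e^{-m/2},\qquad|\partial_j^n\psi_m|\le t(m)^n.$$
Let $\zeta$ and $\zeta_m$ be the restrictions of $\psi$ and $\psi_m$ to a line parallel to a coordinate axis, with any choice of origin. Set $\gamma=1/(16e^2\beta)$.

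**Step 1.** *There is $m_*\ge1$ such that, if $m\ge m_*$, $0<\sigma\le\gamma m\ell(m)$ and $|\zeta|\le e^{-m}$ on $x_0+\sigma E$, then $|\zeta|\le e^{-\gamma m}$ on $[x_0-\sigma,x_0+\sigma]$.*

Let $n=\lfloor m/(4\beta)\rfloor$, so that $n\ge m/(8\beta)$ for large $m$. Interpolate $\zeta_m$ at the $n$ points of $x_0+\sigma E$ given by Lemma 4. Its values there are at most $2e^{-m/2}$ in modulus, so the interpolant is bounded by $2e^{-m/4}$ on the interval. The interpolation error is at most
$$\frac{(2\sigma t(m))^n}{n!}\le\Big(\frac{2e\gamma m}{n}\Big)^n\le e^{-n}.$$
Thus $|\zeta|\le e^{-m/2}+2e^{-m/4}+e^{-m/(8\beta)}\le e^{-\gamma m}$ for large $m$.

**Step 2.** *Let $A_1=2/(q\gamma^2)$. If $m_*/\gamma\le T\le M$, $\int_T^M\ell\ge A_1$ and $|\zeta|\le e^{-M}$ on $E$, then $|\zeta|\le e^{-\gamma^2T}$ on $[-1,1]$.*

Let $m_k=\gamma^kM$, and let $k_*\ge1$ be the first index with $m_{k_*}\le T$. Then $m_{k_*}>\gamma T\ge m_*$. For $k\le k_*$, let $\sigma_k$ be the largest of $1,q,q^2,\dots$ not exceeding $\gamma m_k\ell(m_k)$. Note that $\sigma_kE\subset E$. If some $\sigma_k$ equals $1$, Step 1 gives the claim directly. We may therefore assume that $\sigma_k\ge q\gamma m_k\ell(m_k)$ for all $k\le k_*$.

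Set $\rho_0=0$ and $\rho_{k+1}=\rho_k+\sigma_k/2$. We show by induction that $|\zeta|\le e^{-m_k}$ on $E\cup[-\rho_k,\rho_k]$ for $k\le k_*+1$. This holds for $k=0$. To pass from $k$ to $k+1$, apply Step 1 with $m=m_k$ and $\sigma=\sigma_k$.

- If $\rho_k\le\sigma_k/2$, take $x_0=0$.
- Otherwise take both $x_0=\rho_k-\sigma_k/2$ and $x_0=-\rho_k$. In each case $x_0+\sigma_kE\subset[-\rho_k,\rho_k]$.

The intervals obtained, together with $[-\rho_k,\rho_k]$, cover $[-\rho_{k+1},\rho_{k+1}]$, which completes the induction. Finally $m_{k_*+1}>\gamma^2T$ and, since $\ell$ is nonincreasing,
$$\rho_{k_*+1}\ge\frac{q\gamma^2}{2}\sum_{k=1}^{k_*}m_{k-1}\ell(m_k)\ge\frac{q\gamma^2}{2}\int_T^M\ell\ge1.$$

**Step 3.** Take $c_2=\gamma^{2d}$, $A_0=dA_1/c_2$ and $T_0=m_*/c_2$. Choose $M=M_0>M_1>\dots>M_d=T$ with $\int_{M_i}^{M_{i-1}}\ell\ge A_1/c_2$. By (2), Step 2 applies with $(T,M)$ replaced by $\gamma^{2i-2}(M_i,M_{i-1})$.

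Apply it with $i=1$ in the variable $x_1$, for fixed $x_2,\dots,x_d\in E$ and with origin $\omega(x_d)$. Then apply it with $i=2,\dots,d$ in the variable $x_i$, with origin $0$. After the $i$-th application,
$$|\psi|\le\exp(-\gamma^{2i}M_i)\quad\text{on }[-\tfrac12,\tfrac12]^i\times E^{d-i}.$$
The case $i=d$ is the proposition. ∎

### 3.4 Proof of Proposition 3

Let $\mathcal P$ be the space of polynomials of degree less than $n$, with the sup-norm $\|\cdot\|_Q$. Its dimension is at most $n^d$. Applying Lemma 4 in the variables $x_1,\dots,x_d$ in turn, as in Step 3, gives
$$\|p\|_Q\le e^{d\beta n}\sup_\Sigma|p|.$$
Markov's inequality gives $|\nabla p|\le2\sqrt d\,n^2\|p\|_Q$ on $Q$. Lemma 3 therefore applies to $p/(2\sqrt d\,n^2\|p\|_Q)$ and yields
$$[p]\ge e^{-C_1n}\|p\|_Q\qquad(p\in\mathcal P).$$

The function $p\mapsto[p]$ is the support function of the convex set $\{\Lambda(\varphi,\cdot):\|\varphi\|\le1\}$ in the finite-dimensional space $\mathcal P^*$. This set consequently contains the open ball of radius $e^{-C_1n}$. Take an Auerbach basis of $\mathcal P^*$, that is, a basis of unit vectors whose coordinate forms have norm one. Lifting its elements to $\mathcal C$ gives a linear map $S:\mathcal P^*\to\mathcal C$ with
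$$\Lambda(Sv,\cdot)=v,\qquad\|S\|\le2n^de^{C_1n}\le e^{C_2n}.$$

For $\|Sv\|\le c_0/2$, define $\Phi(v)\in\mathcal P^*$ by $\Phi(v)(p)=\int_{D_{g+Sv}}p-\int_{D_g}p$. The map $\Phi$ is continuous, and Lemma 3 gives
$$\|\Phi(v)-v\|\le2\sqrt d\,n^2e^{2C_2n}\|v\|^2.$$
Let $v_0(p)=\int_{D_g}p$, so that $\|v_0\|\le1$, and let $\varepsilon=e^{-C_0n}$. If $C_0$ is large enough, independently of $n$, then $\|Sv\|\le c_0/2$ and $\|\Phi(v)-v\|\le\varepsilon$ on the ball $\|v\|\le2\varepsilon$. The map $v\mapsto\varepsilon v_0+v-\Phi(v)$ sends this ball into itself. Brouwer's theorem gives $v$ with $\Phi(v)=\varepsilon v_0$, and we take $\varphi=Sv$. ∎

## 4 Discussion

The parametric rate of Henneuse (2024b) survives blur exactly up to the quasianalytic threshold. When $J<\infty$, local averages of the signal can be estimated without bias. When $J=\infty$, no procedure, linear or not, can separate the contrast of a region from the position of its edge at the rate $\theta$.

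The obstruction does not come from corners or multiple points, since our lower bounds use two-valued signals with $C^2$ edges. Nor is it confined to the infinite bar. For $1\le s\le d-1$, take $D_0$ to be the disjoint union of a contractible domain and a thickened $s$-sphere. The degree-$s$ diagram of $-b\mathbf 1_{D_\varphi}$ is then the single point $(-b,0)$, and the same lower bounds hold in that degree.

We have not identified the constants in the exponents of Theorem 2. In particular, the exact power of $\theta$ for the Poisson kernel remains open. Our estimator also requires knowledge of $K$, $\mu$ and $R$.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** By A2, $\mathcal F_\lambda=\bigcup_{\lambda_i\le\lambda}\overline{M_i}$. The set $A=\bigcup_{\lambda_i\le\lambda}\partial M_i$ satisfies $\partial\mathcal F_\lambda\subset A\subset\mathcal F_\lambda$. A point outside $\mathcal F_\lambda$ thus has the same nearest points in $A$ and in $\mathcal F_\lambda$. Hence $\operatorname{reach}_\mu(\mathcal F_\lambda)\ge R$, and the theorem of Kim et al. gives the first assertion.

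The second is a one-sided form of Lemma 3.1 of Chazal et al. (2007). Let $x\in\overline{M_i}$ with $\lambda_i\le\lambda$. The interior $U$ of $M_i$ is dense in $M_i$, so there is $x_0\in U$ with $|x-x_0|\le r/2$. The function
$$y\mapsto\min\{\operatorname{dist}(y,U^c),r\}-\tfrac23\mu|y-x_0|$$
attains a positive maximum, necessarily at a point $y\in U$ with $|y-x_0|\le3r/(2\mu)$. On $U$, the distance to $U^c$ equals $d_{\partial M_i}$. If it were less than $r$ at $y$, then by A3 it would increase at rate at least $\mu$ in some direction, contradicting maximality. So $B(y,r)\subset\mathcal F_\lambda$, and $|x-y|\le2r/\mu$. ∎

**Proof of Lemma 2.** Take $M_1=\operatorname{int}D_\varphi$ and $M_2=Q\setminus D_\varphi$. Then A1 and A2 hold, and A3 concerns the sets $\partial D_\varphi$ and $\partial D_\varphi\cup\partial Q$.

Fix a smooth $\chi_0$ supported in $(-\frac14,\frac14)$ with $\chi_0(0)=1$. The domain $D_\varphi$ is the image of $D_0$ under $x\mapsto x+\varphi(x')\chi_0(x_d)e_d$. For small $c_0$, this is a diffeomorphism uniformly $C^2$-close to the identity. The reach of an image is bounded below in terms of the original reach and the Lipschitz constants of the map, its inverse and its derivative (Federer, 1959, Theorem 4.19). So there is $R_0\le\frac12$ such that every $\partial D_\varphi$ has reach at least $R_0$ and lies at distance at least $2R_0$ from $\partial Q$.

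A point at distance less than $R_0$ from either set in A3 then has a single nearest point, or has $k\le d$ nearest points on pairwise orthogonal faces of $Q$. Its generalized gradient has norm $1$ or $1/\sqrt k\ge1/\sqrt d$. ∎

**Proof of Lemma 3.** Suppose that $|\psi(x)|=\eta>0$ at some $x\in\Sigma$. The function $y'\mapsto\psi(y',g(y'))$ is $C$-Lipschitz. It therefore keeps its sign and has modulus at least $\eta/2$ on a ball $B(x',c\eta)\subset[-\frac15,\frac15]^{d-1}$. A bump $\varphi$ of height $c'\eta^2$ on this ball, with the same sign, satisfies $\|\varphi\|\le1$ and $\Lambda(\varphi,\psi)\ge c''\eta^{d+2}$.

For the second assertion, the expression to be bounded is
$$\int\!\!\int_0^{\varphi(x')}\big(\psi(x',g(x')+y)-\psi(x',g(x'))\big)\,dy\,dx',$$
and the integrand is at most $|y|$ in modulus. ∎

**Proof of Lemma 4.** Choose $k$ with $n\le2^k<2n$, and consider the $2^k$ points of $E$ that use only the digits $j_0,\dots,j_0+k-1$. Fix one of them. For $1\le i\le k$, exactly $2^{k-i}$ others first differ from it in the $i$-th of these digits, and they lie at distance at least $q^{j_0+i}$. The product of its distances to all the others is thus at least
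$$q^{\sum_i(j_0+i)2^{k-i}}\ge q^{2(j_0+2)n}.$$
All distances are less than one, so the bound persists when we keep only $n$ of the points. Hence $\sum_i|l_i|\le n2^nq^{-2(j_0+2)n}$ on $[-1,1]$. ∎

## Appendix B. Signal estimation and dimension one

**Proposition 4.** *Under the assumptions of Theorem 2, the minimax $L^1$ risk for estimating $f\in S_d(\mu,R)$ with $|f|\le1$ is at least $c(L+t(L))^{-3d}$.*

*Proof.* Let $n=\lceil L+2e\sqrt d\,t(L)\rceil$ and $k=n^d+1$. Choose $k$ bumps $\varphi_i\in\mathcal C$ with disjoint supports, of width of order $1/k$ in $x_1$ and height of order $k^{-2}$, so that $\|\varphi_i\|\le c_0$ and $\int|\varphi_i|\ge ck^{-3}$. For $v\in\mathbb R^k$ with $\|v\|_\infty=1$, set $\varphi_v=\sum v_i\varphi_i$.

There are at most $k-1$ moments of degree less than $n$. By the Borsuk–Ulam theorem, they coincide for $D_{\varphi_v}$ and $D_{-\varphi_v}$ for some $v$. By (9), the difference $\Delta$ of the two indicators satisfies $\|K*\Delta\|_2\le C\theta$, while $\|\Delta\|_1=2\int|\varphi_v|\ge ck^{-3}$. Le Cam's method concludes the proof. ∎

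**Proposition 5.** *If $d=1$, then $r_\infty(\theta)\le C\theta$ for every kernel satisfying A4.*

*Proof.* The compact set $\bigcup_i\partial M_i$ is nowhere dense, and by A3 its gaps have length at least $2R$. So for $f,f'\in S_1(\mu,R)$, the difference $\Delta=f-f'$ is a step function with at most $n=\lceil1/R\rceil$ jumps inside $Q$.

Choose $\tau\in(0,1]$ with $(n+1)\tau<t(1)$, and set
$$\psi_k(x)=\frac{\sin\tau x}{\tau x}\sin^k(\tau x),\qquad0\le k\le n.$$
Each $\psi_k$ is of the form $K*u_k$ with $u_k\in L^2$. The vector $V(f)=(\int f\psi_k)_{k\le n}$ is therefore observed with a Gaussian error of order $\theta$.

Take $\nu$ smooth. On $Q$ we have $\psi_0>0$, and $y=\sin\tau x$ is a smooth coordinate. So $\nu(x-z)=\psi_0(x)H_z(y)$ with $H_z$ smooth. Choose distinct points $y_1,\dots,y_j$, with $j\le n$, such that $\Delta\Pi$ has constant sign almost everywhere, where $\Pi(y)=\prod_i(y-y_i)$. Let $p$ be the polynomial of degree less than $j$ interpolating $H_z$ at these points, with $p=0$ if $j=0$.

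By Newton's interpolation formula, $|H_z-p|\le C|\Pi|$, and the coefficients of $p$ and $\Pi$ are bounded uniformly in the points. Thus
$$|a_f(z)-a_{f'}(z)|\le\Big|\int\Delta\psi_0\,p\Big|+C\Big|\int\Delta\psi_0\,\Pi\Big|\le C|V(f)-V(f')|.$$

Fix a countable subset of $S_1(\mu,R)$ whose image under $V$ is dense in $V(S_1(\mu,R))$. Let $\hat f$ be its first element for which the distance from $V(\hat f)$ to the observed vector is within $\theta$ of the infimum. Then $\mathbb E|V(\hat f)-V(f)|\le C\theta$, and Proposition 1 shows that $\mathcal D(a_{\hat f})$ has risk at most $C\theta$. ∎
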